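# A Characterization of the Lipschitzian Mappings That Are Uniformly Solvable by Mann-Type Iterations in Banach Spaces with the Radon–Nikodým Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the Lipschitzian self-mappings $T$ of a Banach space with the Radon–Nikodým property for which an explicit iteration with nonnegative step sizes solves $x=Tx+b$, with relative error bounds that are uniform in $b$ and in the starting point. The errors can be made to tend to zero if and only if $T$ has no approximate nonlinear eigenvalue in $[1,\infty)$. The residuals can be made to tend to zero by a stable iteration if and only if the resolvents of $I-T$ are uniformly Lipschitzian, and their best Lipschitz constant is the infimum of the possible stability constants. In both cases one Mann iteration, independent of $T$ and of the space, suffices. Moreover, we estimate the cost, and we show that sufficiently nonnormal Jacobians with real eigenvalues on both sides of $1$ can defeat every deterministic method based on function values in high dimension.

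## 1. Introduction

Let $E\ne\{0\}$ be a real Banach space with normalized duality mapping $J$. The space $E$ has the *Radon–Nikodým property* (RNP) if every Lipschitzian curve in $E$ is differentiable almost everywhere. This property passes to closed subspaces. It holds in all reflexive spaces, hence in all uniformly convex and all uniformly smooth spaces (see [1]). We write $F(T)$ for the fixed point set of a mapping $T$.

**Definition 1.1.** Let $T,\Psi:E\to E$. Each inequality below is required for all $x,y\in E$.

(i) $T$ is *$L$-Lipschitzian* if $\|Tx-Ty\|\le L\|x-y\|$, and *nonexpansive* if this holds with $L=1$.

(ii) $\Psi$ is *accretive*, and $I-\Psi$ is *pseudocontractive*, if
$$\|x-y\|\le\|x-y+t(\Psi x-\Psi y)\|,\qquad\forall t>0. \tag{1.1}$$

(iii) For $c,d>0$, $\Psi$ is *$(c,d)$-relaxed cocoercive* if some $j\in J(x-y)$ satisfies
$$\langle\Psi x-\Psi y,j\rangle\ge-c\|\Psi x-\Psi y\|^2+d\|x-y\|^2. \tag{1.2}$$

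Consider the system of variational inclusions
$$0\in x-y+\rho_1(\Psi_1y+M_1x),\qquad 0\in y-x+\rho_2(\Psi_2x+M_2y), \tag{1.3}$$
where $M_1,M_2$ are $m$-accretive. Its solutions correspond to the fixed points of
$$Q=(I+\rho_1M_1)^{-1}(I-\rho_1\Psi_1)(I+\rho_2M_2)^{-1}(I-\rho_2\Psi_2). \tag{1.4}$$
In 2010, Qin et al. [2] approximated these fixed points for inverse-strongly accretive $\Psi_i$. Kamraksa and Wangkeeree [3] passed to Lipschitzian relaxed cocoercive mappings by means of the following fact.

**Lemma KW** (see [3, Lemma 3.2]). *Let $E$ be 2-uniformly smooth with smoothness constant $K_E$, and let $\Psi$ be $L$-Lipschitzian and $(c,d)$-relaxed cocoercive. Then $I-\rho\Psi$ is nonexpansive whenever $0<\rho\le(d-cL^2)/(K_E^2L^2)$.*

This is one of many enlargements of the class of mappings that iterations in the spirit of Mann [4] and Halpern [5] can handle. Ishikawa [6] and Bruck [7] treated pseudocontractive and monotone mappings in Hilbert spaces. Liu [8] and Chidume and Zegeye [9] treated Lipschitzian strong pseudocontractions and pseudocontractions in Banach spaces.

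Recently, Alacaoglu et al. [10] solved Euclidean cohypomonotone problems, which correspond to (1.2) with $d=0$, under the condition $cL<1$. Diakonikolas [11] asked what lies between tractable nonexpansive mappings and intractable expansive ones, and found a new tractable class. Su et al. [12] obtained dimension-free bounds for uniformly nondegenerate gradient systems. All these conditions on the mapping are sufficient conditions.

For linear operators, in contrast, the limits of polynomial iterations are described by the spectrum (see [13, 14]), and it is classical that the geometric series can be summed throughout $\mathbb C\setminus[1,\infty)$ (see [15]). We therefore ask for the *largest* class of nonlinear mappings that iterations of this kind can solve. Put $T_b=T+b$ for $b\in E$.

**Definition 1.2.** A *positive scheme* is an array of numbers $\beta_{ni}\ge0$, $0\le i<n$. Applied to $T_b$ and $x_0\in E$, it generates
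$$x_n=x_0+\sum_{i<n}\beta_{ni}(T_bx_i-x_i),\qquad n\ge1. \tag{1.5}$$
In a *Mann scheme*, $x_{n+1}$ is a convex combination, with prescribed weights, of $x_0,\dots,x_n$ and $T_bx_0,\dots,T_bx_n$.

**Remark 1.3.** Writing $T_bx_i=x_i+(T_bx_i-x_i)$, one sees by induction that Mann schemes are positive. Once intermediate points are counted as iterates, the Picard, Krasnoselskii–Mann and Ishikawa iterations are Mann schemes, and so is Halpern's iteration with anchor $x_0$. The unconstrained extragradient and heavy-ball methods are positive schemes. Viscosity methods that use a second, nonconstant mapping are not covered.

The conditions of Definition 1.1 do not change when a constant is added to the mapping. Accordingly, we ask for estimates that are uniform in $b$.

**Definition 1.4.** Let $C<\infty$, and let $\{\varepsilon_n\}$ denote some real sequence tending to $0$. A positive scheme is, for $T$,

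(i) *stable* with constant $C$ if $\|x_n-p\|\le C\|x_0-p\|$,

(ii) *regular* if $\|x_n-T_bx_n\|\le\varepsilon_n\|x_0-p\|$,

(iii) *uniformly convergent* if $\|x_n-p\|\le\varepsilon_n\|x_0-p\|$,

in each case for all $n\ge0$, all $b,x_0\in E$ and all $p\in F(T_b)$.

Every $p\in E$ occurs here, with $b=p-Tp$. For $T:E\to E$ and $\lambda\ge1$, define
$$\delta(\lambda)=\inf_{x\ne y}\frac{\|\lambda(x-y)-(Tx-Ty)\|}{\|x-y\|},\qquad K(T)=\sup_{\lambda>1}\frac{\lambda-1}{\delta(\lambda)}. \tag{1.6}$$
We call $\lambda$ an *approximate eigenvalue* of $T$ if $\delta(\lambda)=0$. Such numbers belong to the Kachurovskii spectrum (see [16]). The number $K(T)$, which may be infinite, is the best common Lipschitz constant of the resolvents $(I+t(I-T))^{-1}$, $t>0$.

In this paper, prompted by [3] and [11], we answer the above question for Lipschitzian mappings $T:E\to E$ on spaces with the RNP. A stable and regular positive scheme exists exactly when $K(T)<\infty$, and $K(T)$ is the infimum of the stability constants (Theorem 3.5). A uniformly convergent positive scheme exists exactly when $T$ has no approximate eigenvalue in $[1,\infty)$ (Theorem 3.6). One explicit Mann scheme serves in all these cases. Sufficiency holds in every Banach space, whereas necessity fails in $L_1$. We know of no earlier characterization of this kind for nonlinear mappings. Theorems 3.8 and 3.9 then estimate the cost and show that the real half-line also matters for arbitrary deterministic methods.

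Our scheme rests on the classical method of continuity. Nested contraction iterations were used for monotone equations by Gaponenko [17], and several simultaneous anchors appear in the recursive regularization of Allen-Zhu [18]. The cost estimate resembles Trefethen's analysis of continuation along a chain of disks [19]. The lower bounds use the resisting oracle of Nemirovsky and Yudin [20], the familiar shift example for Krylov methods (see [21] and its references), and Gromov's one-dimensional convex integration [22].

## 2. Preliminaries

The proofs require the following tools.

**Lemma 2.1** (method of continuity). *Let $T:E\to E$ be $L$-Lipschitzian. Then $\delta$ is 1-Lipschitzian, $\lambda-L\le\delta(\lambda)\le\lambda+L$, and $K(T)\ge1$. If $\delta>0$ on $[\lambda,\infty)$, then $\lambda I-T$ is bijective, and its inverse has best Lipschitz constant $1/\delta(\lambda)$.*

*Proof.* Only bijectivity needs an argument. For $\mu>L$, the mapping $\mu I-T$ is bijective by Banach's principle. Suppose that $\mu I-T$ is bijective and $|\mu-\mu'|<\delta(\mu)$. Then $x\mapsto(\mu I-T)^{-1}(f+(\mu-\mu')x)$ is a contraction for each $f\in E$, so $\mu'I-T$ is bijective. Since $\delta$ is bounded away from $0$ on $[\lambda,\infty)$, finitely many such steps reach $\lambda$. ∎

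**Lemma 2.2** (see [1, Chapter 6]). *Let $Y$ be a separable Banach space with the RNP. A Lipschitzian mapping $R:Y\to Y$ is Gâteaux differentiable outside a set that is null for every nondegenerate Gaussian measure. Consequently, its best Lipschitz constant is the supremum of the norms of its Gâteaux derivatives.*

To obtain the last assertion, translate a given segment by a small nondegenerate Gaussian vector. By Fubini's theorem, almost surely $R$ is differentiable at almost every point of the translated segment, and one integrates along it.

**Lemma 2.3** (Hadamard; see [23]). *If $\Phi:\mathbb R^N\to\mathbb R^N$ is of class $C^1$ and $\|\Phi'(x)^{-1}\|\le C$ for all $x$, then $\Phi$ is bijective and $\Phi^{-1}$ is $C$-Lipschitzian.*

**Lemma 2.4** (Koebe; see [24]). *Let $f$ be univalent in the unit disk, with $f(0)=0$ and $f'(0)=1$. Then its range contains the disk $|z|<1/4$, and $|f(\zeta)|\le|\zeta|/(1-|\zeta|)^2$.*

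**Definition 2.5.** A *deterministic method with $n$ evaluations* queries an unknown mapping at $n$ successive points and returns a point $\hat x$. Each query, and $\hat x$, is an arbitrary function of the values obtained before it.

**Lemma 2.6** (cf. [20]). *Let $H_0\subsetneq\dots\subsetneq H_{2n+1}$ be closed subspaces of a real Hilbert space $H$. Let $\Phi:H\to H$ satisfy $\Phi(H_i)\subset H_{i+1}$ for $i\le2n$. For every deterministic method with $n$ evaluations there is an orthogonal operator $O$ such that the output of the method on $O\Phi O^{-1}$ lies in $OH_{2n+1}$.*

*Proof.* Put $O_0=I$. Suppose that the first $j$ queries and answers for $O_j\Phi O_j^{-1}$ lie in $O_jH_{2j}$. Every orthogonal operator that agrees with $O_j$ on $H_{2j}$ produces the same answers, and hence the same next point $z$. Choose such an operator $O_{j+1}$ with $z\in O_{j+1}H_{2j+1}$. If $j<n$, the answer at $z$ lies in $O_{j+1}H_{2j+2}$, and the induction continues. Take $O=O_{n+1}$. ∎

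## 3. Main Results

We first construct the universal scheme and show that our conditions are sufficient. We then prove their necessity by linearization.

A *ladder* is a finite sequence $\lambda_0>\dots>\lambda_k\ge1$, and its *gaps* are $h_j=\lambda_j-\lambda_{j+1}$. For $x,f\in E$, put $r_j(x,f)=\|\lambda_jx-Tx-f\|$ and define
$$W_0(x,f)=\frac{Tx+f}{\lambda_0},\qquad W_{j+1}(x,f)=G^3x,\quad\text{where } Gy=W_j(y,f+h_jy). \tag{3.1}$$
Write $[n]_j=3^j\lfloor n/3^j\rfloor$. Unfolding the recursion gives $W_k(y_0,f)=y_{3^k}$, where
$$y_{n+1}=\frac1{\lambda_0}\Big(Ty_n+f+\sum_{j<k}h_jy_{[n]_j}\Big),\qquad0\le n<3^k. \tag{3.2}$$
If $f=b+(\lambda_k-1)x_0$, then $y_{n+1}$ is a convex combination of $T_by_n$, $x_0$ and $y_0,\dots,y_n$.

**Lemma 3.1.** *Let $E$ be a Banach space and let $T:E\to E$ be $L$-Lipschitzian. Suppose that $\lambda_0\ge8L$, that $h_j\le\delta(\lambda_j)/3$ for $j<k$, and that $\delta(\lambda_j)\ge\nu>0$ for $j\le k$. Then, for $j\le k$,*
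$$r_j(W_j(x,f),f)\le\tfrac18r_j(x,f), \tag{3.3}$$
*and every iterate computed in the evaluation of $W_j(x,f)$ lies within $9r_j(x,f)/(4\nu)$ of $x$.*

*Proof.* By (1.6), inequality (3.3) implies
$$\delta(\lambda_j)\|W_j(x,f)-x\|\le\tfrac98r_j(x,f). \tag{3.4}$$
For $y=W_0(x,f)$ we have $\|y-x\|=r_0(x,f)/\lambda_0$, so $r_0(y,f)=\|Tx-Ty\|\le r_0(x,f)/8$. Together with (3.4), this proves both assertions for $j=0$.

Assume them for $j$. Since $r_j(y,f+h_jy)=r_{j+1}(y,f)$, inequalities (3.3) and (3.4) give
$$r_{j+1}(Gy,f)\le r_j(Gy,f+h_jy)+h_j\|Gy-y\|\le\big(\tfrac18+\tfrac38\big)r_{j+1}(y,f).$$
Thus $G$ halves the residual, and (3.3) follows for $j+1$.

Put $r=r_{j+1}(x,f)$. For $i=0,1,2$, the iterates computed between $G^ix$ and $G^{i+1}x$ are at distance at most
$$\frac{9r}{8\nu}\sum_{i'<i}2^{-i'}+\frac{9r}{4\nu}2^{-i}=\frac{9r}{4\nu}$$
from $x$. ∎

**Definition 3.2.** For an integer $m\ge1$, the scheme $\mathcal U_m$ consists of stages $\ell=m,m+1,\dots$. Stage $\ell$ uses
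$$\alpha_\ell=\frac{m^2}{\ell},\qquad k=\ell^3-\ell,\qquad\lambda_j=1+\alpha_\ell\Big(\ell^2-\frac j\ell\Big),\quad0\le j\le k.$$
It computes $u_{\ell+1}=W_k(u_\ell,b+\alpha_\ell x_0)$, where $u_m=x_0$. The sequence $\{x_n\}$ lists all the iterates (3.2) of all stages in order.

Since $\lambda_k=1+\alpha_\ell$, this is a Mann scheme. Its weights depend only on $m$.

**Lemma 3.3.** *Let $E$ be a Banach space and let $T:E\to E$ be $L$-Lipschitzian with $K=K(T)<\infty$. Then every $\mathcal U_m$ is stable and regular for $T$. If $m\ge\max\{8L,3K\}$, it is stable with constant*
$$K+\frac{4K\max\{4K,1+L\}}m. \tag{3.5}$$

*Proof.* Fix $p\in F(T_b)$ and put $D=\|x_0-p\|$. Define
$$\varphi_\ell(x)=\alpha_\ell^{-1}\|x-T_bx+\alpha_\ell(x-x_0)\|,\qquad e_\ell=\varphi_\ell(u_\ell).$$
By Lemma 2.1 there is a point $z_\ell$ with $\varphi_\ell(z_\ell)=0$. We have $\delta(1+\alpha_\ell)\ge\alpha_\ell/K$ and $\varphi_\ell(p)=D$. Therefore
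$$\|x-z_\ell\|\le K\varphi_\ell(x),\qquad\|z_\ell-p\|\le KD,\qquad\|z_\ell-x_0\|\le2KD. \tag{3.6}$$

Let $\ell_0$ be the least integer with $\ell_0\ge\max\{m,8L,3K\}$, and let $\ell\ge\ell_0$. The ladder of stage $\ell$ has $\lambda_0=1+m^2\ell$ and gaps $\alpha_\ell/\ell$. Hence Lemma 3.1 applies with $\nu=\alpha_\ell/K$. It gives $\varphi_\ell(u_{\ell+1})\le e_\ell/8$, and so $\|u_{\ell+1}-x_0\|\le Ke_\ell/8+2KD$.

Since $\alpha_\ell/\alpha_{\ell+1}=1+1/\ell$, we obtain
$$e_{\ell+1}\le\Big(1+\frac1\ell\Big)\frac{e_\ell}8+\frac1\ell\|u_{\ell+1}-x_0\|\le\frac{e_\ell}4+\frac{2KD}\ell.$$
As $\ell\ge3$, it follows that
$$(\ell+1)e_{\ell+1}\le\tfrac13\ell e_\ell+\tfrac83KD. \tag{3.7}$$

Every Mann scheme satisfies $\|x_n-p\|\le\max\{1,L\}^nD$. This controls the finitely many iterates up to $u_{\ell_0}$. It also provides $\Gamma\ge4K$, depending only on $m,L,K$, with $\ell_0e_{\ell_0}\le\Gamma D$. By (3.7), $\ell e_\ell\le\Gamma D$ for all $\ell\ge\ell_0$.

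By Lemma 3.1 and (3.6), each iterate $x_n$ of stage $\ell\ge\ell_0$ satisfies
$$\|x_n-z_\ell\|\le\tfrac94Ke_\ell+Ke_\ell\le\frac{4K\Gamma D}{\ell}. \tag{3.8}$$
Moreover, $\|z_\ell-T_bz_\ell\|\le2KD\alpha_\ell$. Consequently,
$$\|x_n-p\|\le\Big(K+\frac{4K\Gamma}\ell\Big)D,\qquad\|x_n-T_bx_n\|\le\frac{2Km^2+4(1+L)K\Gamma}\ell\,D.$$
This proves stability and regularity.

Finally, if $m\ge\max\{8L,3K\}$, then $\ell_0=m$ and $me_m=\|x_0-T_bx_0\|\le(1+L)D$. We may then take $\Gamma=\max\{4K,1+L\}$, which gives (3.5). ∎

For the converse we need a derivative of $T$ that nearly realizes $\delta(\lambda)$. Applying Lemma 2.2 to $T$ is not enough, because in infinite dimensions a bi-Lipschitzian mapping need not preserve null sets, and its derivatives need not be surjective. We differentiate the resolvent instead, and use the whole half-line $[\lambda,\infty)$ to prove surjectivity.

**Lemma 3.4.** *Let $E$ have the RNP and let $T:E\to E$ be $L$-Lipschitzian. Suppose that $\delta>0$ on $[\lambda,\infty)$, and let $\eta>\delta(\lambda)$. Then there are a closed $T$-invariant subspace $Y$, a point $p\in Y$ at which $T|_Y$ has a Gâteaux derivative $A$, and a unit vector $w\in Y$ with $\|\lambda w-Aw\|<\eta$.*

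*Proof.* Choose a pair of points for which the quotient in (1.6) is less than $\eta$. Starting from their span, repeatedly adjoin the image under $T$ and take the closed span. The closure of the union is a separable $T$-invariant subspace $Y$.

By Lemma 2.1, applied in $Y$, the mapping $R=(\lambda I-T|_Y)^{-1}$ is defined on $Y$ and is Lipschitzian. Its best Lipschitz constant exceeds $1/\eta$. By Lemma 2.2, $R$ has a Gâteaux derivative $B$ with $\|B\|>1/\eta$ at some $f\in Y$.

We claim that $B$ is invertible. Since $\lambda I-T$ is $(\lambda+L)$-Lipschitzian, $\|Bv\|\ge\|v\|/(\lambda+L)$. For $\mu\ge\lambda$ we have $(\mu I-T)R=I+(\mu-\lambda)R$. Taking difference quotients at $f$ gives
$$\|v+(\mu-\lambda)Bv\|\ge\delta(\mu)\|Bv\|,\qquad v\in Y.$$
Thus each operator $(1-\tau)I+\tau B$, $0\le\tau\le1$, is bounded below. Among the operators that are bounded below, the invertible ones form a relatively open and closed set. The path starts at $I$, so the claim follows.

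Put $p=Rf$. Given $y\in Y$, let $v=B^{-1}y$. Then
$$R(f+tv)=p+ty+o(t),\qquad TR(f+tv)=\lambda R(f+tv)-f-tv.$$
Since $T$ is Lipschitzian, $T(p+ty)=Tp+t(\lambda y-v)+o(t)$. So $A=\lambda I-B^{-1}$ is the Gâteaux derivative of $T|_Y$ at $p$. The vector $w$ exists because $\|B\|>1/\eta$. ∎

With a positive scheme we associate the polynomials
$$P_0(z)=1,\qquad P_n(z)=1+(z-1)\sum_{i<n}\beta_{ni}P_i(z). \tag{3.9}$$
Clearly $P_n(1)=1$, and $P_n(\lambda)\ge1$ for $\lambda\ge1$.

Let $Y,p,A$ be as in Lemma 3.4. Take $b=p-Tp$ and $x_0=p+ty$ with $y\in Y$. Because $T$ is Lipschitzian, induction in (1.5) gives, for each fixed $n$,
$$x_n=p+tP_n(A)y+o(t),\qquad x_n-T_bx_n=t(I-A)P_n(A)y+o(t). \tag{3.10}$$

**Theorem 3.5.** *Let $E$ be a real Banach space with the RNP and let $T:E\to E$ be Lipschitzian. The following statements are equivalent.*

(i) *Some positive scheme is stable and regular for $T$.*

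(ii) *$K(T)<\infty$.*

(iii) *The Mann scheme $\mathcal U_1$ is stable and regular for $T$.*

*When they hold,*
$$K(T)=\inf\{C:\text{some positive scheme is regular and stable with constant }C\text{ for }T\}. \tag{3.11}$$
*In particular, this infimum equals $1$ if and only if $T$ is pseudocontractive.*

*Proof.* Lemma 3.3 gives (ii)⇒(iii), and (3.5) shows that the infimum is at most $K(T)$. The implication (iii)⇒(i) is trivial. Suppose now that a positive scheme is regular and is stable with constant $C$. We prove that $K(T)\le C$.

First, we derive an identity. Fix $\lambda>1$ and $n$, and put $s=\lambda-1$. Let $\mathbf B$ be the strictly lower triangular matrix of the coefficients $\beta_{ji}$, $0\le i<j\le n$, and let $\mathbf P=(P_0,\dots,P_n)^{\mathsf T}$. Then (3.9) reads $\mathbf P(z)=\mathbf 1+(z-1)\mathbf B\mathbf P(z)$. Subtracting its values at $\lambda$ and $z$ gives
$$\mathbf P(\lambda)-\mathbf P(z)=(\lambda-z)(I-s\mathbf B)^{-1}\mathbf B\,\mathbf P(z).$$
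The matrix $(I-s\mathbf B)^{-1}\mathbf B=\sum_{j\ge0}s^j\mathbf B^{j+1}$ has nonnegative entries. Hence there are $\gamma_i\ge0$ such that
$$P_n(\lambda)-P_n(z)=(\lambda-z)\sum_{i<n}\gamma_iP_i(z).$$
Setting $z=1$ shows that $1+s\sum_i\gamma_i=P_n(\lambda)$. Thus
$$\Pi=\frac{P_n+s\sum_i\gamma_iP_i}{P_n(\lambda)}$$
is a convex combination of $P_0,\dots,P_n$. Using $s=(\lambda-z)-(1-z)$, we arrive at
$$s=(\lambda-z)\Pi(z)-\frac{(1-z)P_n(z)}{P_n(\lambda)}. \tag{3.12}$$

Next, assume that $\delta>0$ on $[\lambda,\infty)$. Let $\eta>\delta(\lambda)$, and take $A$ and $w$ from Lemma 3.4. By (3.10), stability and regularity give $\|P_i(A)\|\le C$ for all $i$ and $\|(I-A)P_n(A)\|\le\varepsilon_n$. In particular, $\|\Pi(A)\|\le C$. Substituting $A$ in (3.12) and applying the result to $w$, we get $s\le C\eta+\varepsilon_n$. Letting $n\to\infty$ and $\eta\downarrow\delta(\lambda)$ yields
$$\delta(\lambda)\ge\frac{\lambda-1}C. \tag{3.13}$$

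If $\delta$ had a zero in $(1,\infty)$, it would have a largest one, $\lambda^*$, by Lemma 2.1. Then (3.13) would hold for all $\lambda>\lambda^*$, and continuity would give $\delta(\lambda^*)>0$. This is a contradiction. So (3.13) holds for every $\lambda>1$, that is, $K(T)\le C$.

Finally, $K(T)=1$ is precisely (1.1) for $\Psi=I-T$, with $t=1/(\lambda-1)$. ∎

In the next theorem, the first condition is only local, and it allows the step sizes to be chosen with knowledge of the solution.

**Theorem 3.6.** *Let $E$ be a real Banach space with the RNP and let $T:E\to E$ be $L$-Lipschitzian. The following statements are equivalent.*

(i) *There are $N\in\mathbb N$, $\bar\beta<\infty$ and $\theta<1$ with the following property. For every $p\in E$ and every $x_0$ sufficiently close to $p$, some coefficients $\beta_{ni}\in[0,\bar\beta]$, which may depend on $p$ and $x_0$, give $\|x_N-p\|\le\theta\|x_0-p\|$ in (1.5) with $b=p-Tp$.*

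(ii) *$T$ has no approximate eigenvalue in $[1,\infty)$.*

(iii) *The Mann scheme $\mathcal U_1$ is uniformly convergent for $T$.*

(iv) *Some Mann scheme is uniformly convergent for $T$ at a geometric rate.*

(v) *Some positive scheme is uniformly convergent for $T$.*

*In every Banach space, (ii) implies the other statements and implies that each $T_b$ has exactly one fixed point.*

*Proof.* Assume (ii). By Lemma 2.1, $\nu=\inf_{\lambda\ge1}\delta(\lambda)$ is positive, $K(T)$ is finite, and each $T_b$ has a unique fixed point $p$. Since $\|x-p\|\le\|x-T_bx\|/\nu$, Lemma 3.3 gives (iii).

For (iv), take a ladder with $\lambda_k=1$ that satisfies the hypotheses of Lemma 3.1, and apply $W_k(\cdot,b)$ repeatedly. After $i$ applications the residual is at most $8^{-i}(1+L)\|x_0-p\|$. Using also the bound on intermediate iterates, we get
$$\|x_n-p\|\le\frac{13(1+L)}{4\nu}\,8^{-\lfloor n/3^k\rfloor}\|x_0-p\|. \tag{3.14}$$
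Each of (iii) and (iv) implies (v), and (v) implies (i). The RNP has not been used so far.

Assume (i), and suppose that $\delta$ has a zero in $[1,\infty)$. Let $\lambda^*\le L$ be the largest one. For $\lambda\in(\lambda^*,\lambda^*+1)$ we have $0<\delta(\lambda)\le\lambda-\lambda^*$. Lemma 3.4 provides $p$, $A$ and a unit vector $w$ with $\|\lambda w-Aw\|<2(\lambda-\lambda^*)$.

Apply (i) with $x_0=p+tw$. Along some sequence $t\to0$, the finitely many coefficients converge. Along this sequence, (3.10) holds for the polynomials of the limiting coefficients. Hence $\|P_N(A)w\|\le\theta$.

The polynomial $(P_N(\lambda)-P_N(z))/(\lambda-z)$ has degree less than $N$, and its coefficients are bounded in terms of $N,\bar\beta,L$. Also $\|A\|\le L$. So there is a constant $C'$, independent of $\lambda$, such that
$$1\le P_N(\lambda)\le\|P_N(A)w\|+C'\|\lambda w-Aw\|\le\theta+2C'(\lambda-\lambda^*).$$
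Letting $\lambda\downarrow\lambda^*$ gives a contradiction. ∎

The RNP cannot be omitted from either theorem.

**Example 3.7.** On $E=L_1[0,1]$, define
$$\pi(x)=\int_0^1\operatorname{dist}(x(t),2\mathbb Z)\,dt,\qquad Tx=2\cdot\mathbf 1_{[0,\pi(x)]}.$$
Then $T$ is 2-Lipschitzian and $\pi(Tx+b)=\pi(b)$. So Picard's iteration reaches the unique fixed point $Tb+b$ of $T_b$ in two steps. It is therefore stable, regular and uniformly convergent. However, $T0=0$ and $T\mathbf 1=2\cdot\mathbf 1$, so $\delta(2)=0$.

The scheme $\mathcal U_1$ uses no information about $T$, and the rate obtained for it is very slow. When a lower bound for $\delta$ is known, the ladder can be adapted to it. The cost is then exponential in an integral along the half-line, and this dependence cannot be avoided.

**Theorem 3.8.** *Let $L\ge1$, let $g$ be positive and 1-Lipschitzian on $[1,\infty)$, and put*
$$\Lambda=\int_1^{8L}\frac{d\lambda}{g(\lambda)},\qquad\nu=\min_{[1,8L]}g.$$

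(a) *There is a Mann scheme such that, for every $L$-Lipschitzian self-mapping $T$ of a Banach space with $\delta\ge g$, every $b$ and the fixed point $p$ of $T_b$,*
$$\|x_n-p\|\le\frac{26(1+L)}\nu\exp\big(-\tfrac23e^{-4\Lambda}n\big)\|x_0-p\|.$$

(b) *Suppose that $g(\lambda)=\operatorname{dist}(\lambda,\Sigma_0)$ for a compact set $\Sigma_0\subset\{z\in\mathbb C:|z|\le L\}$, and that $\Lambda\ge5$. For every deterministic method with $n$ evaluations on $\ell_2$, there is an affine $L$-Lipschitzian mapping with $\delta\ge g$ whose fixed point $p\ne0$ satisfies*
$$\|\hat x-p\|\ge\exp\big(-27e^{-\Lambda/4}(2n+1)\big)\|p\|.$$

In a Hilbert space, $\delta$ is always a distance function as in (b): one takes for $\Sigma_0$ the closure of the scaled relative graph of $T$ (see [25]).

*Proof.* (a) Put $\lambda_0=8L$ and $\lambda_{j+1}=\max\{1,\lambda_j-g(\lambda_j)/3\}$, stopping at $\lambda_k=1$. On $[\lambda_{j+1},\lambda_j]$ we have $g(\lambda)\le g(\lambda_j)+\lambda_j-\lambda$. So every gap except possibly the last contributes at least $\log(4/3)$ to $\Lambda$. Hence $k\le1+\Lambda/\log(4/3)$ and $3^k\le3e^{4\Lambda}$. Estimate (3.14) holds for this ladder and this $\nu$, and it gives the assertion.

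(b) Let
$$\Sigma=\{z:|z|\le L,\ |z-\lambda|\ge g(\lambda)\text{ for all }\lambda\ge1\}.$$
This compact set is symmetric about the real axis and contains $\Sigma_0\cup\{-L\}$. It is not a single point, since otherwise $\Lambda\le\log9$.

It is also connected. Indeed, join $z\in\Sigma$ to $-L$ along a semicircle centered on the real axis. The distance to each real point is monotone along this arc, so the arc lies in $\Sigma$.

Let $\psi(\zeta)=\gamma\zeta+\gamma_0+\gamma_1\zeta^{-1}+\cdots$, with $\gamma>0$, map $|\zeta|>1$ conformally onto the unbounded component of $\mathbb C\setminus\Sigma$. Its coefficients are real, and it maps some interval $[t_0,\infty)$, $t_0>1$, increasingly onto $[1,\infty)$.

First, we estimate $t_0$. Lemma 2.4, applied on the disk $|\zeta-t|<t-1$, gives
$$g(\psi(t))\ge\tfrac14(t-1)\psi'(t),\qquad t\ge t_0. \tag{3.15}$$
Applied to $\gamma/(\psi(1/\zeta)+L)$, it gives $|z+L|\le4\gamma$ on $\Sigma$ and $|\psi(t)+L|\ge\gamma(t-1)^2/t$. Thus $g(\lambda)\ge(\lambda+L)/2$ whenever $\lambda=\psi(t)\ge1$ with $t\ge10$. These values of $\lambda$ contribute at most $2\log9<5$ to $\Lambda$. Hence $t_0<10$, and (3.15) yields
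$$\Lambda\le2\log9+4\log\frac9{t_0-1},\qquad\text{that is,}\qquad t_0-1\le27e^{-\Lambda/4}. \tag{3.16}$$

Next, identify $\ell_2$ with the space of square integrable functions on the unit circle whose Fourier coefficients are real. Let $A$ be multiplication by the boundary values of $\psi$. These lie in $\Sigma$, so $\|A\|\le L$ and $\|\lambda x-Ax\|\ge g(\lambda)\|x\|$.

Let $H_i$ be the closed span of $\{\zeta^j:j\le i\}$, and put
$$p=\sum_{j\ge1}(\zeta/t_0)^j=\frac{\zeta}{t_0-\zeta},\qquad b=(1-\psi)p.$$
The pole at $t_0$ cancels in $b$, and $b=O(\zeta)$ at infinity. Hence $b\in H_1$. So $\Phi x=Ax+b$ maps $H_i$ into $H_{i+1}$ for $i\ge0$. It fixes $p$, and $\operatorname{dist}(p,H_i)=t_0^{-i}\|p\|$. Lemma 2.6, the inequality $t_0\le e^{t_0-1}$ and (3.16) now prove (b). ∎

Methods with coefficients of both signs can solve affine problems that have eigenvalues on both sides of $1$. For instance, if all eigenvalues lie within $1/10$ of $0$ or $2$, the iteration $x\mapsto2Tx-T^2x$ converges rapidly. We show that this advantage does not extend to nonlinear mappings.

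Let $\Omega\subset\mathbb C$ be nonempty, bounded, open and symmetric about the real axis, with $1\notin\overline\Omega$. Denote by $\mathcal J(\Omega,\kappa)$ the class of $C^\infty$ self-mappings $T$ of Euclidean spaces, of any finite dimension, such that every Jacobian has the form
$$T'(x)=V\operatorname{diag}(z_i)V^{-1},\qquad z_i\in\Omega,\qquad\|V\|\|V^{-1}\|\le\kappa.$$
By Lemma 2.3, each such mapping has a unique fixed point.

**Theorem 3.9.** (a) *Suppose that $\overline\Omega$ misses $[1,\infty)$ or misses $(-\infty,1]$. Then, for every $\kappa$, some deterministic method converges geometrically on $\mathcal J(\Omega,\kappa)$, with constants independent of the dimension.*

(b) *Suppose that $\Omega$ contains real numbers $a<1<a'$. Then there is $\kappa$, depending only on $\Omega$, with the following property. For every $n$ and every $\theta<1$ there is a dimension in which each deterministic method with $n$ evaluations returns*
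$$\|\hat x-p\|\ge\theta\|p\|$$
*for some $T\in\mathcal J(\Omega,\kappa)$ with fixed point $p\ne0$.*

*Proof.* (a) The mappings of the class have a common Lipschitz constant. In the first case, Lemma 2.3 gives $\delta(\lambda)\ge\operatorname{dist}(\lambda,\Omega)/\kappa$, and Theorem 3.8(a) applies. In the second case, replace $T$ by $2I-T$, which has the same fixed point.

(b) Let $\mathcal C$ be the circle with diameter $[a,a']$. Let $Z(z)$ be the real $2\times2$ matrix of multiplication by $z$. Call $z$ *$\kappa$-attainable* if, for some $k$, there is a linear operator $A_z$ on $\mathbb R^k$ such that

- $A_z$ leaves $\mathbb R^2\times\{0\}$ invariant and acts there as $Z(z)$;
- on each finite subset of $\mathbb R^k$, $A_z$ agrees with some member of $\mathcal J(\Omega,\kappa)$.

First, we show that all points of $\mathcal C$ are $\kappa$-attainable for a single $\kappa$. By compactness, it suffices to find one $\kappa$ in a neighborhood of each $z_0\in\mathcal C$. If $z_0\in\Omega$, the normal matrices $Z(z)$ themselves will do. So we may assume that $z_0$ is not real.

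Choose $\eta>0$ with $[a,a+2\eta]\subset\Omega$, and distinct points $\xi_1,\dots,\xi_k\in[a,a+\eta]$. Put
$$q_\tau(z)=\prod_{i=1}^k(z-\xi_i-\tau),\qquad0\le\tau\le\eta.$$
On $[a,a+2\eta]$, the derivative of $\xi\mapsto\arg(z_0-\xi)$ has constant sign and is bounded away from $0$. For large $k$, therefore, the argument of $q_\tau(z_0)$ changes by more than $2\pi$.

Take a smooth surjection $\tau_0:[0,1]\to[0,\eta]$ that vanishes near $0$ and $1$. The numbers $\int_0^1q_{\tau_0(t)}(z_0)\omega(t)\,dt$, with $\omega$ smooth and positive, form a convex cone. Its closure contains every $q_\tau(z_0)$. So the cone is dense in $\mathbb C$ and, being convex, equals $\mathbb C$.

Choose $\omega$ for which this integral vanishes and $\int_0^1\omega=1$, and use $\int_0^t\omega$ as a new variable. We obtain a smooth function $\tau:[0,1]\to[0,\eta]$, vanishing near $0$ and $1$, with
$$\int_0^1q_{\tau(t)}(z_0)\,dt=0. \tag{3.17}$$

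The companion matrices of the polynomials $q_{\tau(t)}$ differ only in their last column. Their mean is the companion matrix of the mean polynomial, so by (3.17) it has the eigenvalue $z_0$. After a fixed real change of basis, these matrices therefore take the form
$$A_{z_0}+v(t)\phi,\qquad\int_0^1v(t)\,dt=0,$$
where $\phi$ is a linear functional and $A_{z_0}$ acts on $\mathbb R^2\times\{0\}$ as $Z(z_0)$.

Define $A_z$ by replacing this block with $Z(z)$. For $z$ in a small closed disk about $z_0$, all the matrices $A_z+v(t)\phi$ have $k$ distinct eigenvalues in $\Omega$. By compactness, they have eigenvector matrices with condition numbers at most some $\kappa$.

Given a finite set $X\subset\mathbb R^k$, list $\phi(X)$ as $t_1<\dots<t_r$. Define $u:\mathbb R\to\mathbb R^k$ by $u(t_1)=0$ and
$$u'(t)=v\Big(\frac{t-t_i}{t_{i+1}-t_i}\Big)\ \text{ on }[t_i,t_{i+1}],\qquad u'(t)=v(0)\ \text{ elsewhere}.$$
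Then $u$ is smooth and vanishes at every $t_i$. The mapping $x\mapsto A_zx+u(\phi x)$ belongs to $\mathcal J(\Omega,\kappa)$ and agrees with $A_z$ on $X$. This proves attainability.

Next, let $\mu$ and $\sigma$ be the center and radius of $\mathcal C$, so that $|1-\mu|<\sigma$. For $m>n$, define $S$ on $\mathbb R^{2m}$ by $Se_i=e_{i+1}$ for $i<2m$ and $Se_{2m}=-e_1$. This operator is orthogonal and has no real eigenvalue. Hence $\mu I+\sigma S$ is an orthogonal direct sum of blocks $Z(z_j)$ with $z_j\in\mathcal C$.

It follows that $\mu I+\sigma S$ extends to $A=\bigoplus_jA_{z_j}$ on a Euclidean space $H\supset\mathbb R^{2m}$. The class $\mathcal J(\Omega,\kappa)$ is closed under orthogonal direct sums and under adding constants. So $\Phi x=Ax+e_1$ agrees on each finite set with a member of this class.

Put $H_i=\operatorname{span}\{e_1,\dots,e_i\}$. Then $\Phi(H_i)\subset H_{i+1}$ for $i\le2n$. Since $1\notin\mathcal C$, the mapping $\Phi$ has a fixed point $p_0\ne0$ in $\mathbb R^{2m}$. Its coordinates satisfy
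$$\sigma(p_0)_{i-1}=(1-\mu)(p_0)_i,\qquad2\le i\le2m.$$
They thus decay geometrically from the last one, and $\operatorname{dist}(p_0,H_{2n+1})\ge\theta\|p_0\|$ for large $m$. Fix such an $m$.

Given a method on $H$, take $O$ from Lemma 2.6. The class is invariant under orthogonal conjugation. So some $T\in\mathcal J(\Omega,\kappa)$ agrees with $O\Phi O^{-1}$ at the $n$ queries and at $p=Op_0$. The method returns the same point $\hat x\in OH_{2n+1}$ on $T$, while $p$ is the fixed point of $T$. Hence $\|\hat x-p\|\ge\theta\|p\|$. ∎

**Remark 3.10.** For a single mapping defined on the whole space, Theorems 3.5 and 3.6 differ from the results of [2, 3, 8, 9] in the following ways.

(a) In spaces with the RNP, the conditions on the mapping are necessary as well as sufficient for the uniform estimates of Definition 1.4.

(b) The conditions survive equivalent renorming, and their sufficiency needs no convexity or smoothness of the norm.

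(c) Pseudocontractivity is identified as the case in which the stability constant of a regular scheme can be brought arbitrarily close to $1$.

When $\delta(1)=0$, we do not claim that the iterates always converge. By (3.8), if $K(T)<\infty$ and $F(T_b)\neq\emptyset$, the iterates of $\mathcal U_m$ converge strongly exactly when the points $z_\ell$ of Browder's curve do.

We close by returning to the mappings and the system of the introduction.

**Example 3.11.** Let $\Psi$ be $L$-Lipschitzian and $(c,d)$-relaxed cocoercive on a Banach space, and let $T=I-\Psi$. Write $r$ for the quotient in (1.6) at $\lambda=1+s$. Then $\|\Psi x-\Psi y\|\le(s+r)\|x-y\|$, and (1.2) gives
$$r\ge s+d-c(s+r)^2.$$
So an approximate eigenvalue $1+s\ge1$ must satisfy $cs^2\ge s+d$, as well as $s\le L$. Hence Theorem 3.6(ii) holds whenever $cL^2<d+L$, whereas Lemma KW needs $cL^2<d$. If $cL^2\ge d+L$, the class contains $\Psi=-LI$, for which (ii) fails.

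**Example 3.12.** Consider (1.3) in a Hilbert space with $M_1=M_2=0$. Let $\Psi_1$ be Lipschitzian and $\mu$-strongly monotone, and let $\Psi_2$ be $L_2$-Lipschitzian. Suppose that $\rho_2L_2<1$, and let $\rho_1\ge1/\mu$ be arbitrarily large.

Then $Q=-B_1B_2$, where $B_1=\rho_1\Psi_1-I$ is monotone and $B_2=I-\rho_2\Psi_2$. Pairing $\lambda(x-y)-(Qx-Qy)$ with $B_2x-B_2y$ gives
$$\delta(\lambda)\ge\lambda\,\frac{1-\rho_2L_2}{1+\rho_2L_2}.$$
So $\mathcal U_1$, applied to $Q$, converges strongly to the first component of the unique solution of (1.3).

Here $Q$ need not be pseudocontractive. On $\mathbb C=\mathbb R^2$, let $\Psi_1$ and $\Psi_2$ be multiplication by $1+4i$ and $1-i$, and take $\rho_1=1$ and $\rho_2=1/2$. Then $Q$ is multiplication by $2-2i$.
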